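# EXACT MINIMAX RISK FOR HAZARD RATE ESTIMATION WITH CENSORING INDICATORS MISSING AT RANDOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact asymptotic minimax mean integrated squared error, over local anisotropic Sobolev classes, for a conditional hazard rate with censoring indicators missing at random. The constant depends on the regularity of the censoring mechanism. If this mechanism is smoother than the hazard rate in just one variable, the risk is the same as if it were known. A single minimum contrast estimator attains the constant for all integer regularities and all smooth parametrizations of the mechanism. When the smoother function is the conditional probability of being uncensored, a polynomially small fraction of the indicators gives the same exact risk as the full sample. We give a necessary and sufficient condition on this fraction.

**Keywords:** Missing at random - conditional hazard rate - Pinsker constant - sharp adaptation.

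## 1. Introduction

Let $T$ be a lifetime and $C$ a censoring time, independent given a real covariate $X$. Put $Y=T\wedge C$, $\delta=\mathbf 1(T\le C)$ and $Z=(X,Y)$. The indicator $\delta$ is recorded only when a binary variable $\xi$ equals 1, so that the data are $n$ copies of $(Z,\xi,\xi\delta)$. Indicators are missing at random (MAR) if $\xi$ and $\delta$ are independent given $Z$, and completely at random (MCAR) if $\xi$ is independent of $(X,T,C)$. We write $\lambda$ and $\lambda_C$ for the conditional hazard rates of $T$ and $C$, $f_X$ for the density of $X$, and
$$h=\lambda+\lambda_C,\quad \zeta(z)=\mathbb E(\delta|Z=z)=\frac{\lambda(z)}{h(z)},\quad p(z)=\mathbb E(\xi|Z=z),\quad f(x,y)=f_X(x)e^{-\int_0^yh(x,t)dt}.$$

Brunel, Comte and Guilloux (2013) estimate $\lambda$ with the contrast of Comte *et al.* (2011), replacing each missing indicator by an estimate of $\zeta$. Their risk bound is the sum of the rates for $\lambda$ and for $\zeta$. In their simulations, imputation beats the complete-case estimator even under MCAR, and they advise using it in all cases. This raises a question that rates do not settle: *how much is a record without its indicator worth, and what is the best use of it?*

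With complete indicators, the usual noise level in Pinsker's formula is $\lambda/f$. We show that it must be multiplied by

- $\zeta+(1-\zeta)/p$, if $\lambda_C$ (or $\zeta$) is less smooth than $\lambda$ in both variables;
- $1/\{\zeta+(1-\zeta)p\}$, if $\lambda_C$ is smoother than $\lambda$ in at least one variable;
- $\zeta$, if $\zeta$ is smoother than $\lambda$ in at least one variable.

The first two factors are weighted arithmetic and harmonic means of $1$ and $1/p$, and their ratio is unbounded as $p\to0$. The third does not involve $p$, and we determine exactly how fast $p$ may then tend to zero at no cost. We also obtain the constant in all boundary cases. The comparison of regularities is made variable by variable, so a nuisance function can be harder to estimate than $\lambda$ and still be as good as known.

Earlier efficiency results for missing indicators concern the survival function (van der Laan and McKeague, 1998). Kernel hazard estimators are studied by Wang *et al.* (2012), and series estimators by Efromovich (2018). That smoothing the indicators can reduce variance is known from Dikta (1998) and Cao *et al.* (2005). Exact constants go back to Pinsker (1980). For hazard rates with complete indicators they are due to Efromovich (2016) and, with covariates, Efromovich (2024). Matsuda (2022) proves a vector Pinsker theorem in a Gaussian sequence model, with one ellipsoid matched to a positive definite loss, and adapts by blockwise matrix shrinkage. Our problem has two ellipsoids with different anisotropic regularities, a nonlinear link between the components, and a loss on only one of them. To our knowledge, neither its solution nor the threshold on the number of indicators has been obtained before.

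Several of our tools are classical. We use the weighted residuals of Robins *et al.* (1994), spline-type eigenbases as in Nussbaum (1985), blockwise weights (Efromovich and Pinsker, 1984), and linear aggregation on a small subsample (Rigollet and Tsybakov, 2007). Local classes follow Golubev (1991), and the use of van Trees' inequality follows Belitser and Levit (1995).

Section 2 builds the estimator and Section 3 states the results. Section 4 evaluates the constants in an example. Section 5 contains the proofs.

## 2. Definition of the estimator

**2.1. Assumptions.** We take $X\in[0,1]$ and estimate $\lambda$ on $A=[0,1]^2$. The norm and scalar product of $\mathbb L^2(A)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The hazard rates after time 1 are fixed and play no role. On $A$, the density of $Z$ is $fh$.

To cover the different ways of imposing regularity on the censoring, we write $h=H(\lambda,\eta)$ for a nuisance function $\eta$. The main examples are $\eta=\lambda_C$, with $H=\lambda+\eta$, and $\eta=\zeta$, with $H=\lambda/\eta$. The second is the choice of Brunel *et al.* (2013).

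- **(A0)** The observations are i.i.d., $T$ and $C$ are independent given $X$, and MAR holds.
- **(A1)** $f_X$ and $p$ are positive and Lipschitz, on $[0,1]$ and $A$ respectively.
- **(A2)** $\lambda_0,\eta_0\in C^\infty(A)$. Near the range of $(\lambda_0,\eta_0)$, $H$ is $C^\infty$ and $\partial_\eta H\neq0$. Moreover $0<\lambda_0<H(\lambda_0,\eta_0)$ on $A$.

The functions $h_0,\zeta_0,f_0$ correspond to $(\lambda_0,\eta_0)$. The index $d\in\{1,2\}$ denotes a direction. Fix pairs $\alpha,\beta$ of positive integers and $Q,R>0$, and put
$$D=1/\alpha_1+1/\alpha_2,\qquad r=r_n=n^{-1/(2+D)}.$$
Let $\varepsilon_n\to0$ with $\varepsilon_n/r\to\infty$. The class $\mathcal F_n$ consists of the continuous pairs $(\lambda,\eta)=(\lambda_0+g_1,\eta_0+g_2)$ with
$$\sum_d\|\partial_d^{\alpha_d}g_1\|^2\le Q,\qquad \sum_d\|\partial_d^{\beta_d}g_2\|^2\le R,\qquad \|g_1\|_\infty+\|g_2\|_\infty\le\varepsilon_n .$$
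The minimax risk is $\mathcal R_n=\inf_{\bar\lambda}\sup_{\mathcal F_n}\mathbb E\|\bar\lambda-\lambda\|^2$.

**2.2. Choice of the contrast.** Let $\ell=\lceil\log n\rceil$ and $m=\lfloor n/\ell\rfloor$. Split the sample into parts $\mathcal I_0,\mathcal I_1,\mathcal I_2$ of sizes $m$, $n-2m$ and $m$.

Preliminary estimators are computed on $\mathcal I_0$. Let $q=\lceil n^{1/4}\rceil$. On each square $I$ of the regular $q\times q$ grid, set
$$\tilde p=\frac{\sum\xi_i\mathbf 1_I(Z_i)}{\sum\mathbf 1_I(Z_i)},\quad \tilde\zeta=\frac{\sum\xi_i\delta_i\mathbf 1_I(Z_i)}{\sum\xi_i\mathbf 1_I(Z_i)},\quad \tilde h=\frac{\sum\mathbf 1_I(Z_i)}{\sum\int_0^{Y_i}\mathbf 1_I(X_i,y)dy},\quad\tilde\lambda=\tilde\zeta\tilde h.$$
If $\Delta(x)$ is the interval containing $x$ in the regular partition of $[0,1]$ into $q^2$ intervals, set
$$\tilde f(x,y)=\frac{q^2}m\sum\mathbf 1\big(X_i\in \Delta(x),\,Y_i\ge\lfloor qy\rfloor/q\big).$$
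If a denominator vanishes here or below, the final estimator is set to 0.

For $i\notin\mathcal I_0$, let $\tilde\delta_i=\tilde\zeta(Z_i)+\xi_i(\delta_i-\tilde\zeta(Z_i))/\tilde p(Z_i)$ and
$$U_i(g)=\int_Ag\binom{\tilde\lambda}{\tilde h}+\mathbf 1(Y_i\le1)\frac{g}{\tilde f}(Z_i)\binom{\tilde\delta_i}{1}-\int_0^{Y_i\wedge1}\Big[\frac g{\tilde f}\binom{\tilde\lambda}{\tilde h}\Big](X_i,y)\,dy .$$
The first coordinate $U_{i,1}(g)$ estimates $\langle\lambda,g\rangle$. The second estimates $\langle h,g\rangle$ and uses no indicator. We denote by $\hat U=(\hat U_1,\hat U_2)^\top$ the average of the $U_i$ over $\mathcal I_1$. The contrast is
$$\Gamma_n(g)=\|g\|^2-\frac2m\sum_{i\in\mathcal I_2}U_{i,1}(g).$$

**2.3. The bases.** For an integer $s\ge1$, consider the form $\int_0^1(g^{(s)})^2$ on the Sobolev spaces $\mathbb H^s(0,1)$ and $\mathbb H_0^s(0,1)$. It has $\mathbb L^2$-orthonormal eigenbases $(\varphi^s_j)_{j\ge1}$ and $(\psi^s_j)_{j\ge1}$ respectively, with nondecreasing eigenvalues $\kappa_{s,j}$ and $\kappa^0_{s,j}$. The periodic space lies between these two spaces, and $\mathbb H^s_0$ has codimension $2s$ in $\mathbb H^s$. The min-max principle thus gives $\kappa_{s,j}\le(2\pi\lfloor j/2\rfloor)^{2s}\le\kappa^0_{s,j}\le\kappa_{s,j+2s}$, so
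$$\kappa_{s,j}^{1/(2s)}=\pi j+O(1),\qquad(\kappa^0_{s,j})^{1/(2s)}=\pi j+O(1).\tag{1}$$

For a square $I$ of the regular $L\times L$ grid and $j=(j_1,j_2)$, let $\varphi_{I,j}$ be $\varphi^{\alpha_1}_{j_1}\otimes\varphi^{\alpha_2}_{j_2}$, transported to $I$ and normalized. These functions form an orthonormal basis of $\mathbb L^2(A)$. By Fubini's theorem, whenever $g$ and $\partial_d^{\alpha_d}g$ are in $\mathbb L^2(I)$,
$$\sum_jL^{2\alpha_d}\kappa_{\alpha_d,j_d}\langle g,\varphi_{I,j}\rangle^2=\int_I(\partial_d^{\alpha_d}g)^2.\tag{2}$$

**2.4. Computing the estimator.** A block is a set
$$B=\{j:\ e^{l_d/\ell}\le j_d<e^{(l_d+1)/\ell},\ d=1,2\},\qquad l_1,l_2\in\{0,\dots,\ell^2-1\},$$
and its corner is $j_B=(e^{l_1/\ell},e^{l_2/\ell})$. Let $\hat S$ be the linear span of the functions
$$\sum_{j\in B}\hat U_1(\varphi_{I,j})\varphi_{I,j}\quad\text{and}\quad\sum_{j\in B}\hat U_2(\varphi_{I,j})\varphi_{I,j},$$
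taken over all $\alpha_1,\alpha_2,L\le\ell$, all squares $I$ and all blocks $B$. Then $\dim\hat S\le2\ell^9$. The estimator $\hat\lambda$ is the minimizer of $\Gamma_n$ over $\hat S$, truncated to $[0,\ell]$. It depends only on the data.

## 3. Results

**3.1. Main Theorem.** Let $H_1(z),H_2(z)$ be the partial derivatives of $H$ at $(\lambda_0(z),\eta_0(z))$, and define
$$\Lambda=\frac1{f_0}\begin{pmatrix}\lambda_0\{\zeta_0+(1-\zeta_0)/p\}&\lambda_0\\ \lambda_0&h_0\end{pmatrix},\qquad J=\begin{pmatrix}1&0\\H_1&H_2\end{pmatrix},\qquad\Sigma=J^{-1}\Lambda J^{-\top}.$$
The matrices $\Lambda$ and $\Sigma$ are positive definite and Lipschitz in $z$, and
$$v^\top\Lambda^{-1}v=\frac{f_0}{h_0}\Big\{v_2^2+\frac{p\,(v_1-\zeta_0v_2)^2}{\zeta_0(1-\zeta_0)}\Big\}.\tag{3}$$
Put $V_+=\Sigma_{11}$ and $V_-=1/(\Sigma^{-1})_{11}$, that is,
$$V_+=\frac{\lambda_0}{f_0}\Big(\zeta_0+\frac{1-\zeta_0}p\Big),\qquad V_-=\frac{h_0}{f_0}\Big\{H_1^2+\frac{p(1-\zeta_0H_1)^2}{\zeta_0(1-\zeta_0)}\Big\}^{-1}.$$

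For $u,v\ge0$, let
$$\Phi(z,u,v)=\min\big\{k^\top\Sigma(z)k:\ k=(1-\sqrt u\,w_1,\,-\sqrt v\,w_2)^\top,\ w_1^2+w_2^2\le1\big\}.\tag{4}$$
This function is continuous, nonincreasing in $u$ and $v$, and zero for $u\ge1$. Since $\min_{k_2}k^\top\Sigma k=V_-k_1^2$, we have
$$\Phi(z,u,0)=V_+(z)(1-\sqrt u)_+^2,\qquad\Phi(z,u,\infty):=\lim_{v\to\infty}\Phi(z,u,v)=V_-(z)(1-\sqrt u)^2_+.\tag{5}$$

Finally, for $\omega\in\mathbb R_+^2$, let
$$a(\omega)=\sum_d(\pi\omega_d)^{2\alpha_d},\qquad b(\omega)=\begin{cases}\infty&\text{if }\beta_d>\alpha_d\text{ for some }d,\\ \sum_{d:\beta_d=\alpha_d}(\pi\omega_d)^{2\alpha_d}&\text{otherwise.}\end{cases}$$
Double integrals are over $(z,\omega)\in A\times\mathbb R_+^2$.

**Theorem 1.** *Under* **(A0)-(A2)**, *for all $\alpha,\beta,Q,R$,*
$$\lim_{n\to\infty} r^{-2}\mathcal R_n=\lim_{n\to\infty} r^{-2}\sup_{\mathcal F_n}\mathbb E\|\hat\lambda-\lambda\|^2=\mathcal C,$$
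*where*
$$\mathcal C=\inf_{\mu,\nu>0}\Big\{\mu Q+\nu R+\iint\Phi\big(z,\mu a(\omega),\nu b(\omega)\big)\,d\omega\,dz\Big\}.\tag{6}$$

The estimators competing in $\mathcal R_n$ may use $f_X$, $p$, $H$ and all parameters of the class. The estimator $\hat\lambda$ uses none of them. In particular, it does not need to know which function of the censoring mechanism is the regular one.

**3.2. Consequence on the constant.** Let $v_\alpha$ be the area of $\{\omega\in\mathbb R_+^2:a(\omega)\le1\}$. Pinsker's constant for a noise level $V$ is
$$\mathcal P(V)=\frac{D+2}D\,Q^{D/(D+2)}\Big(\frac{D\,v_\alpha\int_AV}{(D+1)(D+2)}\Big)^{2/(D+2)}.$$

**Corollary 1.**

1. *If $\beta_d<\alpha_d$ for both $d$, then $\mathcal C=\mathcal P(V_+)$.*
2. *If $\beta_d>\alpha_d$ for some $d$, then $\mathcal C=\mathcal P(V_-)$. This is also the minimax constant when $\eta=\eta_0$ is known.*
3. *In the remaining cases, $\mathcal C$ is a continuous nondecreasing function of $R$. It tends to $\mathcal P(V_-)$ as $R\to0$ and to $\mathcal P(V_+)$ as $R\to\infty$.*

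In the two main examples,
$$V_-=\frac{\lambda_0}{f_0\{\zeta_0+(1-\zeta_0)p\}}\quad(\eta=\lambda_C),\qquad V_-=\frac{\zeta_0\lambda_0}{f_0}\quad(\eta=\zeta).$$
For $\eta=\lambda_C$ and $p=1$ we get $V_+=V_-=\lambda_0/f_0$. The regularity of $\lambda_C$ therefore matters only because indicators are missing.

The next result quantifies the loss from discarding incomplete records, which Brunel *et al.* (2013) observed numerically.

**Corollary 2.** *Let $\eta=\lambda_C$ and assume MCAR with $p<1$. Any estimator based only on the complete records has maximal risk at least $\{\mathcal P(\lambda_0/(pf_0))+o(1)\}r^2$. This constant is strictly larger than $\mathcal C$, for every $\beta$ and $R$.*

**3.3. The number of indicators needed.** Write $\mathcal R_n(p)$ for the minimax risk under MCAR with $\mathbb P(\xi=1)=p$. We now let $p$ depend on $n$. Put
$$D'=\frac1{\alpha_1\vee\beta_1}+\frac1{\alpha_2\vee\beta_2},\qquad N_n^*=n^{(2+D')/(2+D)}.$$

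**Theorem 2.** *Let $\eta=\zeta$ and $\beta_d>\alpha_d$ for some $d$, so that $D'<D$. For any sequence $p_n\in(0,1]$,*
$$\frac{\mathcal R_n(p_n)}{\mathcal R_n(1)}\to1\quad\text{if and only if}\quad\frac{np_n}{N_n^*}\to\infty .$$

The estimator used for Theorem 2 depends on $\alpha$, $\beta$ and $Q$. It fits $\zeta$ on a small subsample, with undersmoothing, and then imputes every indicator of the main sample, including the observed ones.

## 4. Numerical illustration

Take $\alpha=(2,2)$, MCAR, and $\zeta_0\equiv0.6$. Table 1 gives the constants of Section 3 divided by $\mathcal P(\lambda_0/f_0)$. These are limiting values, and we make no claim about small samples.

| | $p=1$ | $p=0.7$ | $p=0.1$ | $p=0.01$ |
|---|---|---|---|---|
| Complete records only (Corollary 2) | 1 | 1.27 | 4.64 | 21.54 |
| $\lambda_C$ or $\zeta$ less smooth in both variables | 1 | 1.11 | 2.77 | 11.81 |
| $\lambda_C$ smoother in one variable | 1 | 1.09 | 1.35 | 1.40 |
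| $\zeta$ smoother in one variable | 0.71 | 0.71 | 0.71 | 0.71 |

TABLE 1. Relative asymptotic risks.

If $\zeta$ has regularity $\beta=(4,1)$, its usual squared rate is $n^{-8/13}$, slower than the rate $n^{-2/3}$ of $\lambda$. The last row nevertheless applies. It continues to apply exactly when the expected number of indicators is of larger order than $n^{11/12}$.

## 5. Proofs

The symbols $o(\cdot)$, $O(\cdot)$ and $\lesssim$ are uniform over $\mathcal F_n$, and $n$ is large.

**5.1. Proof of Theorem 1: upper bound.** We use two lemmas, proved in Sections 5.3 and 5.4.

**Lemma 1.** *We have $\|\partial_dh\|+\|\partial_d\zeta\|\lesssim1$. If $\beta_d>\alpha_d$, then $\|\partial_d^{\alpha_d}g_2\|=o(1)$. If $\beta_d\ge\alpha_d$, then*
$$\|\partial_d^{\alpha_d}(h-h_0)-H_1\partial_d^{\alpha_d}g_1-H_2\partial_d^{\alpha_d}g_2\|=o(1).$$

**Lemma 2.** *There is an event $\Omega$ determined by $\mathcal I_0$, with $\mathbb P(\Omega^c)\le n^{-2}$, on which the following holds conditionally on $\mathcal I_0$. For all bounded $g$ and all $k\in\mathbb R^2$,*
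$$\mathbb EU_i(g)=\binom{\langle\lambda+\rho_1,g\rangle}{\langle h+\rho_2,g\rangle},\qquad\operatorname{Var}(k^\top U_i(g))\le\int_Ag^2\,k^\top\Lambda k+o(1)|k|^2\|g\|^2,$$
*where $\|\rho_1\|^2+\|\rho_2\|^2\lesssim\ell^4/n$. The assertions about the second coordinate alone require no assumption on $p$.*

If $(\phi_l)$ is an orthonormal basis of $\hat S$, the minimizer of $\Gamma_n$ has coefficients $m^{-1}\sum_{\mathcal I_2}U_{i,1}(\phi_l)$. On $\Omega$, its risk given $\mathcal I_0$ and $\mathcal I_1$ is therefore at most $\inf_{g\in\hat S}\|g-\lambda\|^2+\|\rho_1\|^2+O(\dim\hat S/m)$. Truncation does not increase the loss and bounds it by $\ell^2$. Hence
$$\mathbb E\|\hat\lambda-\lambda\|^2\le\mathbb E\Big(\mathbf 1_\Omega\inf_{g\in\hat S}\|g-\lambda\|^2\Big)+O(\ell^{10}/n).\tag{7}$$
The last term is $o(r^2)$, so it suffices to exhibit a good element of $\hat S$.

*The weights.* Fix $\mu,\nu,\epsilon>0$ and an integer $L$. Let $c_d$ equal $0$, $1$ or $1/\epsilon$ according as $\beta_d$ is less than, equal to or greater than $\alpha_d$. Put
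$$b_\epsilon(\omega)=\sum_dc_d(\pi\omega_d)^{2\alpha_d},\qquad\omega(j)=(Lr^{1/\alpha_d}j_d)_{d=1,2},\qquad\omega_B=\omega(j_B).$$
For a square $I$ with centre $z_I$, define $k_{I,j}\in\mathbb R^2$ as follows, where $B$ is the block containing $j$.

(a) If $\mu a(\omega_B)\ge1$, or if $j$ is in no block, then $k_{I,j}=0$.

(b) If $\mu a(\omega_B)<1$ and $\min_d\omega_{B,d}<\epsilon$, then $k_{I,j}=(1,0)^\top$.

(c) Otherwise, $k_{I,j}$ is the minimizer in (4) for $\Phi(z_I,\mu a(\omega_B),\nu b_\epsilon(\omega_B))$.

These vectors are bounded, since $k^\top\Sigma k\le\Sigma_{11}$. They are constant on blocks, so
$$g^*=\sum_{I,j}k_{I,j}^\top J(z_I)^{-1}\hat U(\varphi_{I,j})\,\varphi_{I,j}\in\hat S.$$

*Bias.* Let
$$(\theta_{I,j},\vartheta_{I,j})^\top=J(z_I)^{-1}\big(\langle\lambda,\varphi_{I,j}\rangle,\langle h,\varphi_{I,j}\rangle\big)^\top .$$
By Bessel's inequality, $\rho_1$ and $\rho_2$ contribute $o(r)$ to the norm of the conditional bias of $g^*$. The rest of the bias has squared coefficients $\{(1-k_1)\theta-k_2\vartheta\}^2$. This quantity vanishes in case (b). In case (a) it is at most $\mu a(\omega(j))\theta^2$; note that an index in no block has $j_1\vee j_2\ge n$. In case (c), the Cauchy-Schwarz inequality bounds it by
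$$\mu a(\omega(j))\theta^2+\nu b_\epsilon(\omega(j))\vartheta^2.$$

In cases (a) and (c), $|\omega(j)|$ is bounded away from zero. In case (c), so is each coordinate of $\omega(j)$. By (1), up to a uniform factor $1+o(1)$, we may therefore replace $a(\omega(j))$ by $r^2\sum_dL^{2\alpha_d}\kappa_{\alpha_d,j_d}$ and $b_\epsilon(\omega(j))$ by $r^2\sum_dc_dL^{2\alpha_d}\kappa_{\alpha_d,j_d}$.

In both cases $j_1\vee j_2\to\infty$ uniformly. The fixed functions $\lambda_0$ and $h_0$ thus contribute only tails of the convergent series (2). Writing $\sum'$ for the sum over cases (a) and (c), we get
$${\sum}'L^{2\alpha_d}\kappa_{\alpha_d,j_d}\theta_{I,j}^2\le\|\partial_d^{\alpha_d}g_1\|^2+o(1).$$
If $\beta_d\ge\alpha_d$, Lemma 1 and the Lipschitz continuity of $H_1,H_2$ give in the same way
$$\begin{aligned}{\sum}'L^{2\alpha_d}\kappa_{\alpha_d,j_d}\vartheta_{I,j}^2&\le\sum_I\int_I\Big(\frac{\partial_d^{\alpha_d}(h-h_0)-H_1(z_I)\partial_d^{\alpha_d}g_1}{H_2(z_I)}\Big)^2+o(1)\\&\le\|\partial_d^{\alpha_d}g_2\|^2+O(1/L)+o(1).\end{aligned}$$
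By Lemma 1 again, $\sum_{d:c_d>0}c_d\|\partial_d^{\alpha_d}g_2\|^2\le R+o(1)$. The squared bias is thus at most $r^2\{\mu Q+\nu R+O(1/L)+o(1)\}$, where the constant in $O(1/L)$ may depend on $\epsilon$ and $\nu$.

*Variance.* By Lemma 2, the integrated conditional variance is at most
$$\frac{1+o(1)}n\sum_{I,j}\Big\{k_{I,j}^\top\Sigma(z_I)k_{I,j}+\big(O(1/L)+o(1)\big)|k_{I,j}|^2\Big\}.$$
A square has area $L^{-2}$, a cell of the lattice $\{\omega(j)\}$ has area $L^2r^D$, and $1/n=r^{2+D}$. So this expression is $r^2$ times a Riemann sum over a bounded set. Also $\omega_B/\omega(j)\to1$ coordinatewise, uniformly for $j\in B$. Case (b) occupies an area $O(\epsilon)$. The variance is therefore at most
$$r^2\Big\{\sum_IL^{-2}\int\Phi(z_I,\mu a,\nu b_\epsilon)\,d\omega+O(\epsilon)+O(1/L)+o(1)\Big\}.$$

Insert both bounds in (7). Let $n\to\infty$, then $L\to\infty$, then $\epsilon\to0$, using dominated convergence. Minimizing over $\mu,\nu$ gives $\limsup r^{-2}\sup_{\mathcal F_n}\mathbb E\|\hat\lambda-\lambda\|^2\le\mathcal C$. $\square$

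**5.2. Proof of Theorem 1: lower bound.** A *profile* is a function $\sigma:A\times\mathbb R_+^2\to\mathbb R^2$ which is a finite combination of indicators of bounded boxes. When $b=\infty$ we require $\sigma_2=0$ and set $b\sigma_2^2=0$. Define
$$\Psi(z,\sigma)=\frac{\sigma_1^2}{1+\sigma^\top\Sigma(z)^{-1}\sigma},\qquad G(\sigma)=\Big(\iint a\sigma_1^2,\ \iint b\sigma_2^2,\ \iint\Psi(z,\sigma)\Big).$$
The following lemma is proved in Section 5.5.

**Lemma 3.** $\ \sup\{G_3(\sigma):G_1(\sigma)<Q,\ G_2(\sigma)<R\}\ge\mathcal C$.

*The prior.* Fix a profile with $G_1<Q$ and $G_2<R$, a number $\epsilon>0$ and a large integer $L$. Cut $A$ into rectangles $I$, using $M_d=\lfloor r^{-1/\alpha_d}/L\rfloor$ equal intervals in direction $d$. Then
$$1/n\sim r^2/(L^2M_1M_2).\tag{8}$$
Let $\psi_{I,j}$ be $\psi^{\alpha_1}_{j_1}\otimes\psi_{j_2}^{\alpha_2}$, transported to $I$, normalized and extended by zero. With $z_I$ the centre of $I$, put $\sigma_{I,j}=\sigma(z_I,j/L)$ and
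$$(g_1,g_2)^\top=n^{-1/2}\sum_{I,j}t_{I,j}\,\sigma_{I,j}\,\psi_{I,j}.\tag{9}$$
The $t_{I,j}$ are i.i.d., with a compactly supported $C^1$ density of second moment 1 and Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled normal density has these properties.

Each rectangle carries a bounded number of terms. Hence, for $c=1,2$,
$$\|g_c\|_\infty=O(r),\qquad\|\partial_d^sg_c\|=O(r^{1-s/\alpha_d})\quad(s\le\alpha_d).\tag{10}$$
In particular, a direction with $\beta_d<\alpha_d$ contributes $o(1)$ to the constraint on $g_2$. By orthogonality, (8) and Chebyshev's inequality,
$$\|\partial_d^{\alpha_d}g_c\|^2=\frac{M_d^{2\alpha_d}}n\sum_{I,j}\kappa^0_{\alpha_d,j_d}\,\sigma_{I,j,c}^2\,t_{I,j}^2\ \xrightarrow{\ \mathbb P\ }\ L^{-2}\sum_j\frac{\kappa^0_{\alpha_d,j_d}}{L^{2\alpha_d}}\int_A\sigma_c^2(z,j/L)\,dz .$$
By (1), this limit tends to $\iint(\pi\omega_d)^{2\alpha_d}\sigma_c^2$ as $L\to\infty$. For large $L$, the prior probability of $\mathcal F_n$ therefore tends to 1.

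By (10), an estimator can be truncated to $\lambda_0\pm O(r)$ without increasing its loss on the support of the prior. Its loss is then $O(r^2)$. Consequently $\mathcal R_n$ is at least the Bayes risk minus $o(r^2)$.

*The Bayes risk.* Up to a factor free of the parameters, the likelihood of one observation is
$$e^{-\int_0^{Y\wedge1}h(X,y)dy}\Big[h(Z)\{\zeta(Z)^\delta(1-\zeta(Z))^{1-\delta}\}^\xi\Big]^{\mathbf 1(Y\le1)}.\tag{11}$$
It is positive and smooth in the $t_{I,j}$. Let $\mathcal M(y)=\mathbf 1(Y\le y)-\int_0^{y\wedge Y}h(X,t)dt$ be the counting process martingale. With dots denoting derivatives in a parameter, the score is
$$\int_0^1\frac{\dot h}h\,d\mathcal M+\mathbf 1(Y\le1)\frac{\xi(\delta-\zeta)\dot\zeta}{\zeta(1-\zeta)}.$$
The second term is centred given $Z$. The information is thus $\int_A[f\dot h^2/h+fhp\,\dot\zeta^2/\{\zeta(1-\zeta)\}]$. Since $\dot\zeta=(\dot\lambda-\zeta\dot h)/h$, (3) shows that the information of the whole sample about $t_{I,j}$ is $\sigma_{I,j}^\top\Sigma(z_I)^{-1}\sigma_{I,j}+o(1)$, uniformly.

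Van Trees' inequality (Gill and Levit, 1995) states that the quadratic Bayes risk of a real parameter is at least the inverse of the sum of the prior information and the mean Fisher information. Apply it to each $t_{I,j}$, conditionally on the others. By Bessel's inequality, the Bayes risk for $\lambda$ is at least
$$\frac1n\sum_{I,j}\frac{\sigma_{I,j,1}^2}{1+\epsilon+\sigma_{I,j}^\top\Sigma(z_I)^{-1}\sigma_{I,j}+o(1)}.\tag{12}$$
Use (8), and let $n\to\infty$, then $L\to\infty$, then $\epsilon\to0$. This gives $\liminf r^{-2}\mathcal R_n\ge G_3(\sigma)$, and Lemma 3 completes the proof. $\square$

**5.3. Proof of Lemma 1.** The Gagliardo-Nirenberg inequality on $[0,1]$ (Nirenberg, 1959) states that, for $1\le k<s$,
$$\|w^{(k)}\|_{2s/k}\lesssim\|w\|_\infty^{1-k/s}\big(\|w^{(s)}\|_2+\|w\|_\infty\big)^{k/s}.$$
Raise it to the power $2s/k$ and integrate over the other variable. This shows that
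$$\|w\|_\infty\le\varepsilon_n\ \text{ and }\ \|\partial_d^sw\|\lesssim1\quad\text{imply}\quad\|\partial_d^kw\|_{\mathbb L^{2s/k}(A)}=o(1).\tag{13}$$
The first two assertions follow from (13) and the chain rule.

For the third, take $s=\alpha_d$. Then (13) applies to both $g_1$ and $g_2$. Write $h-h_0=F(z,g_1,g_2)$, where $F$ is smooth and $F(z,0,0)=0$. By the chain rule, $\partial_d^s(h-h_0)$ is a sum of three kinds of terms:

- the terms $(H_c+O(\varepsilon_n))\partial_d^sg_c$, for $c=1,2$;
- the term $(\partial_{z_d}^sF)(z,g_1,g_2)=O(\varepsilon_n)$;
- bounded multiples of nonempty products $\prod_l\partial_d^{k_l}g_{c_l}$, with $1\le k_l<s$ and $\sum k_l\le s$.

The products are $o(1)$ in $\mathbb L^2$, by (13) and Hölder's inequality. $\square$

**5.4. Proof of Lemma 2.** Put $\tau_n=\ell n^{-1/4}$. The preliminary estimators involve polynomially many sums. Each has independent terms in $[0,1]$ and expectation of order $m/q^2\asymp\sqrt n/\ell$. By Chernoff's bound, all have relative error $O(\tau_n)$ on an event $\Omega$ with $\mathbb P(\Omega^c)\le n^{-2}$.

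On $\Omega$, each of $\tilde p,\tilde\zeta,\tilde h$ is within $O(\tau_n)$ of a weighted average of its target on the square. The weights are bounded above and below. All three are therefore uniformly consistent, and $\|\tilde p-p\|_\infty\lesssim\tau_n$. Poincaré's inequality and Lemma 1 give
$$\|\tilde h-h\|+\|\tilde\zeta-\zeta\|+\|\tilde\lambda-\lambda\|\lesssim\tau_n.$$
Since $\|\partial_1h\|\lesssim1$, the Cauchy-Schwarz inequality gives $|f(x,y)-f(x',y')|\lesssim|x-x'|^{1/2}+|y-y'|$. Hence $\|\tilde f-f\|_\infty\lesssim\tau_n$.

Under MAR, $\mathbb E(\tilde\delta_i|Z_i,\mathcal I_0)=\zeta+(p/\tilde p-1)(\zeta-\tilde\zeta)$. The formula for the mean follows, with
$$\rho_1=\Big(\frac f{\tilde f}-1\Big)(\lambda-\tilde\lambda)+\frac{fh}{\tilde f}\Big(\frac p{\tilde p}-1\Big)(\zeta-\tilde\zeta),\qquad\rho_2=\Big(\frac f{\tilde f}-1\Big)(h-\tilde h).$$
Both have norm $O(\tau_n^2)$.

By uniform consistency, replacing the preliminary estimators by the true functions changes $U_i(g)$ by a variable with second moment $o(1)\|g\|^2$. After this replacement, the centred vector is
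$$\int_0^1\frac gf\binom\zeta1d\mathcal M+\mathbf 1(Y\le1)\frac{g\,\xi(\delta-\zeta)}{fp}\binom10 .$$
The two terms are uncorrelated. Their covariance matrices add up to $\int_Ag^2\Lambda$, with $(\lambda,h,\zeta,f)$ in place of $(\lambda_0,h_0,\zeta_0,f_0)$, and this substitution changes $\Lambda$ by $O(\varepsilon_n)$. Finally, the second coordinate involves only $\tilde f$, $\tilde h$ and the $Z_i$. $\square$

**5.5. Proof of Lemma 3.** We first show that
$$\sup_{\sigma\in\mathbb R^2}\{\Psi(z,\sigma)-u\sigma_1^2-v\sigma_2^2\}\ge\Phi(z,u,v),\tag{14}$$
where $\sigma_2=0$ if $v=\infty$. For $u\ge1$, take $\sigma=0$. For $0<u<1$ and $v=\infty$, take $\sigma_1^2=V_-(u^{-1/2}-1)$ and use (5).

Now let $0<u<1$ and $0<v<\infty$. The minimum (4) is over the ellipse $(1-k_1)^2/u+k_2^2/v\le1$, which does not contain $0$. Let $k$ be the minimizer and $\gamma=((1-k_1)/u,-k_2/v)^\top$. The constraint is active, and $\Sigma k=\tau\gamma$ for some $\tau>0$. The active constraint gives $u\gamma_1^2+v\gamma_2^2=1$ and $\gamma^\top k=\gamma_1-1$. For $\sigma=\sqrt\tau\gamma$ we get $\sigma^\top\Sigma^{-1}\sigma=\gamma_1-1$, so
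$$\Psi(z,\sigma)-u\sigma_1^2-v\sigma_2^2=\tau\gamma_1-\tau=\tau\gamma^\top k=k^\top\Sigma k .$$
The cases $u=0$ and $v=0$ follow from the monotonicity of the left side of (14) and the continuity of $\Phi$.

Next, the closure $\mathcal K$ of the range of $G$ is convex. Indeed, given two profiles and $\tau\in(0,1)$, use the first where the fractional part of $N\omega_1$ is less than $\tau$, and the second elsewhere. As $N\to\infty$, the value of $G$ tends to the corresponding convex combination.

Let $W$ be the supremum in the lemma, which we may assume finite. The set $\mathcal K$ does not meet the open convex set $\{y_1<Q,\ y_2<R,\ y_3>W\}$. So there are $\mu,\nu,\tau\ge0$, not all zero, such that
$$\tau y_3-\mu y_1-\nu y_2\le\tau W-\mu Q-\nu R\qquad(y\in\mathcal K).$$
As $0\in\mathcal K$, we have $\tau>0$, and we normalize $\tau=1$.

Take $\mu'>\mu$ and $\nu'>\nu$, and apply (14) with $u=\mu'a(\omega)$ and $v=\nu'b(\omega)$. A vector which attains the right side within $\epsilon$ at one point $(z,\omega)$ does so within $2\epsilon$ nearby. Covering the compact set $A\times\{\mu'a\le1\}$ by finitely many small boxes produces a profile. Letting $\epsilon\to0$, we obtain
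$$W\ge\mu Q+\nu R+\iint\Phi(z,\mu'a,\nu'b)\ge\mathcal C-(\mu'-\mu)Q-(\nu'-\nu)R.$$
Let $\mu'\downarrow\mu$ and $\nu'\downarrow\nu$. $\square$

**5.6. Proof of the corollaries.** The area of $\{a\le s^2\}$ is $v_\alpha s^D$. Therefore
$$\int(1-\sqrt{\mu a})_+^2\,d\omega=\frac{2v_\alpha\,\mu^{-D/2}}{(D+1)(D+2)},\qquad\inf_{\mu>0}\Big\{\mu Q+\iint V(1-\sqrt{\mu a})_+^2\Big\}=\mathcal P(V).\tag{15}$$
With (5), this proves parts 1 and 2 of Corollary 1. In part 2 the prior (9) has $g_2=0$, so the lower bound also holds when $\eta$ is known.

In part 3, $\mathcal C$ is concave and nondecreasing in $R$, and lies between $\mathcal P(V_-)$ and $\mathcal P(V_+)$. Letting $R\to0$ and then $\nu\to\infty$ in (6) gives the first limit. As $R\to\infty$, near-minimizers in (6) have $\nu=O(1/R)$, while $\mu$ stays in a compact subset of $(0,\infty)$ by (15). The continuity of $\Phi$ gives the second limit.

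For Corollary 2, the complete records form an i.i.d. sample from the model with $p=1$. Its size is independent of its values and, with probability tending to 1, at most $n'=\lceil(1+\epsilon)np\rceil$. Apply the Bayes bound of Section 5.2 with sample size $n'$, and let $\epsilon\to0$. The resulting constant is $p^{-2/(2+D)}\mathcal P(\lambda_0/f_0)=\mathcal P(\lambda_0/(pf_0))$. It exceeds $\mathcal C$ because $\lambda_0/(pf_0)>V_+$. $\square$

**5.7. Proof of Theorem 2.** Here $V_-=\zeta_0^2h_0/f_0$ and $N_n^*=r^{-2-D'}$. Indicators can always be deleted at random, so $\mathcal R_n(p_n)\ge\mathcal R_n(1)\sim\mathcal P(V_-)r^2$.

*Sufficiency.* Choose $K=K_n\to\infty$ with $K^4\le np_n/N_n^*$. Keep $\mathcal I_0$, give $\mathcal I_2$ the size $\lfloor n/K\rfloor$, and put the other $n(1-o(1))$ records in $\mathcal I_1$. Then $N:=p_n\lfloor n/K\rfloor\gtrsim K^3N_n^*$.

Let $S$ be the tensor product space of piecewise polynomials of degree less than $\beta_d$ on $\lceil Kr^{-1/\beta_d}\rceil$ equal intervals in direction $d$. Its orthogonal projection $P=P_1\otimes P_2$ satisfies $\|\zeta-P\zeta\|\lesssim r/K$. Some $\beta_d$ is at least 2, so $\dim S\lesssim K^2r^{-3/2}$ and $N/\dim S\gtrsim r^{-1/2}$.

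Let $\hat\zeta\in S$ be the least squares fit to the observed $\delta_i$ with $i\in\mathcal I_2$ and $Z_i\in A$. Write $\hat\zeta=\bar\zeta+\chi$, where $\bar\zeta$ is the fit to the values $\zeta(Z_i)$. Put $\|g\|_N^2=N^{-1}\sum_{\mathcal I_2}\xi_i(g^2\mathbf 1_A)(Z_i)$, whose mean is $\int_Ag^2fh$. Apply Bernstein's inequality to the entries of the Gram matrix of each cell. It shows that $\|\cdot\|_N\asymp\|\cdot\|$ on $S$, on an event $\Omega_1$ of probability at least $1-n^{-2}$. This has three consequences.

- On $\Omega_1$, $\|\bar\zeta-P\zeta\|\lesssim\|\zeta-P\zeta\|_N$. Hence $\mathbb E(\mathbf 1_{\Omega_1}\|\bar\zeta-\zeta\|^2)\lesssim r^2/K^2$.
- On $\Omega_1$, given the $(Z_i,\xi_i)$, the function $\chi$ is centred, with covariance operator at most a constant times $P/N$.
- On $\Omega_1$, the fit on each cell reproduces constants and is a bounded operator for the sup norm. So $\|\bar\zeta-\zeta_0\|_\infty=o(1)$. By Hoeffding's inequality, $\|\chi\|_\infty\lesssim\ell(\dim S/N)^{1/2}=o(1)$ outside a further event of probability $n^{-2}$.

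Fix $\mu,\epsilon,L$. Let $k_j\in[0,1]$ be the first coordinates of the weights of Section 5.1, with $b_\epsilon$ replaced by 0. Define
$$\check\lambda=\sum_{I,j}k_j\,\hat U_2(\hat\zeta\varphi_{I,j})\,\varphi_{I,j}.$$
Truncating to $[0,\ell]$ makes the exceptional events negligible, so we work outside them. Let $\mathcal W$ be the operator which multiplies the coefficient $(I,j)$ by $k_j$. Given $\mathcal I_0$ and $\mathcal I_2$, Lemma 2 shows that the mean of $\check\lambda$ is
$$\mathcal W\lambda+\mathcal W\{h(\bar\zeta-\zeta)+\hat\zeta\rho_2\}+\mathcal W(h\chi).\tag{16}$$
The middle term has mean squared norm $o(r^2)$.

For the last term, $\mathcal W=\mathcal W\Pi$ for an orthogonal projection $\Pi=\Pi_1\otimes\Pi_2$ with $\operatorname{rank}\Pi_d\lesssim r^{-1/\alpha_d}$. Viewing $h$ as a multiplication operator, we have the Hilbert-Schmidt bound
$$\|\Pi hP\|_{HS}^2\le\|h\|_\infty^2\prod_d\min(\operatorname{rank}\Pi_d,\operatorname{rank}P_d)\lesssim K^2r^{-D'}.$$
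To see this, in each direction replace the projection of larger rank by the identity, which cannot decrease the norm. If the two remaining projections are on the same side of $h$, the bound is immediate. Otherwise the operator has, up to symmetry, the kernel $\Pi_2(y,y')h(x,y')P_1(x,x')$, and we integrate its square. It follows that
$$\mathbb E\big(\mathbf 1_{\Omega_1}\|\mathcal W(h\chi)\|^2\big)\lesssim K^2r^{-D'}/N\lesssim r^2/K.$$

For the first term of (16), Section 5.1 gives $\|\mathcal W\lambda-\lambda\|^2\le r^2(\mu Q+o(1))$. By Lemma 2, $\operatorname{Var}U_{i,2}(\hat\zeta\varphi_{I,j})\le\int\varphi_{I,j}^2V_-+o(1)$. The variance computation of Section 5.1 and (15) now give $\limsup r^{-2}\mathcal R_n(p_n)\le\mathcal P(V_-)$.

*Necessity.* We work along a subsequence on which $np_n/N_n^*$ is bounded. We add to the prior (9) a perturbation of $\zeta$ on a coarser grid which leaves $h$ unchanged.

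Fix a large constant $K$ and put $\gamma_d=\alpha_d\vee\beta_d$. Cut $A$ into rectangles $I'$, using $\lceil(Kr)^{-1/\gamma_d}\rceil$ equal intervals in direction $d$. Let $\phi_{I'}$ be a fixed nonzero function of $C_c^\infty((0,1)^2)$, transported to $I'$ without normalization. Set
$$w=K^{-D'/2}r\sum_{I'}s_{I'}\phi_{I'},$$
where the $s_{I'}$ are i.i.d. with a fixed compactly supported $C^1$ density of finite information. Then $\|\partial_d^kw\|_\infty$ is $o(1)$ for $k<\gamma_d$ and $O(K^{-1-D'/2})$ for $k=\gamma_d$.

Independently, draw $g_1$ from (9), for a profile with $\sigma_2=0$ and $G_1(\sigma)<Q'$, where $Q'$ is chosen below. Define
$$h=(\lambda_0+g_1)/\zeta_0,\qquad\zeta=\zeta_0+w,\qquad\text{so that}\quad\lambda=\lambda_0+g_1+h_0w+g_1w/\zeta_0 .$$
By (10) and Leibniz's rule, the last term is $O(r^2)$ in sup norm, and its derivative of order $\alpha_d$ in direction $d$ is $o(1)$ in $\mathbb L^2$. Take $\sqrt{Q'}=\sqrt Q-c_1K^{-1-D'/2}$, with $c_1$ large enough and independent of $K$. For large $K$, the triangle inequality shows that the prior probability of $\mathcal F_n$ tends to 1. As in Section 5.2, $\mathcal R_n(p_n)$ is then at least the Bayes risk for $g_1+h_0w$, minus $o(r^2)$.

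The likelihood (11) is the product of a function of $h$ and a function of $\zeta$. So $g_1$ and $w$ are independent under the posterior, and the Bayes risks for $g_1$ and $h_0w$ add. The first is bounded below by (12), which does not involve $p$ here. For the second, the information about each $s_{I'}$ is at most a constant times
$$np_n\,K^{-D'}r^2\,(Kr)^{D'}=np_n/N_n^*=O(1).$$
By van Trees' inequality, the second Bayes risk is at least $c_2K^{-D'}r^2$, with $c_2>0$ independent of $K$ and of the prior on $g_1$. Optimizing that prior by Lemma 3, with $Q'$ in place of $Q$, gives
$$\liminf r^{-2}\mathcal R_n(p_n)\ge\mathcal P(V_-)\Big(\frac{Q'}Q\Big)^{D/(D+2)}+c_2K^{-D'}\ge\mathcal P(V_-)-c_3K^{-1-D'/2}+c_2K^{-D'}.$$
Since $D'<2$, the right side exceeds $\mathcal P(V_-)$ for large $K$. $\square$

## References

Belitser, E. N. and Levit, B. Y. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4**, 259-273.

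Brunel, E., Comte, F. and Guilloux, A. (2013). Nonparametric estimation for survival data with censoring indicators missing at random. *J. Statist. Plann. Inference* **143**, 1653-1671.

Cao, R., López-de-Ullibarri, I., Janssen, P. and Veraverbeke, N. (2005). Presmoothed Kaplan-Meier and Nelson-Aalen estimators. *J. Nonparametr. Stat.* **17**, 31-56.

Comte, F., Gaïffas, S. and Guilloux, A. (2011). Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Ann. Inst. Henri Poincaré Probab. Stat.* **47**, 1171-1196.

Dikta, G. (1998). On semiparametric random censorship models. *J. Statist. Plann. Inference* **66**, 253-279.

Efromovich, S. (2016). Minimax theory of nonparametric hazard rate estimation: efficiency and adaptation. *Ann. Inst. Statist. Math.* **68**, 25-75.

Efromovich, S. (2018). *Missing and Modified Data in Nonparametric Estimation.* Chapman & Hall/CRC.

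Efromovich, S. (2024). Conditional hazard rate estimation for right censored data. *Bernoulli* **30**, 2423-2449.

Efromovich, S. and Pinsker, M. S. (1984). A learning algorithm for nonparametric filtering. *Autom. Remote Control* **45**, 1434-1440.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1**, 59-79.

Golubev, G. K. (1991). LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks. *Theory Probab. Appl.* **36**, 152-157.

Matsuda, T. (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

Nirenberg, L. (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* **13**, 115-162.

Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* **13**, 984-997.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16**, 120-133.

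Rigollet, P. and Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* **16**, 260-280.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89**, 846-866.

van der Laan, M. J. and McKeague, I. W. (1998). Efficient estimation from right-censored data when failure indicators are missing at random. *Ann. Statist.* **26**, 164-182.

Wang, Q., Dinse, G. E. and Liu, C. (2012). Hazard function estimation with cause-of-death data missing at random. *Ann. Inst. Statist. Math.* **64**, 415-438.
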